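# Optimal online non-convex learning in low dimension, with application to river pollution source identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, the cost of attaining small local regret is determined for the class of losses that arises in real-time river pollution source identification: losses with Lipschitz Hessian on a three-dimensional box. For horizon $N$ and window size $w$, the main theorem of Huang, Jiang and Liu gives local regret $O(N/w^2)$ with $O(w^2)$ loss evaluations per period. It is shown here that $\Theta(w^{3/4})$ evaluations per period are necessary and sufficient. More generally, the minimax expected local regret with $q$ evaluations per period is $\Theta(N/w^2+N/(wq^{4/3}))$, with no logarithmic gap. The algorithm uses only function values of the newest loss, while the lower bound covers algorithms that may query all derivatives of all past losses. The leading constant of the regret is also reduced to its optimal value, and deterministic algorithms are shown to need $\Omega(w)$ evaluations per period. Extensions to every fixed dimension and order of smoothness are provided.

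## 1 Introduction

After a pollutant enters a river, the response depends on knowing how much was released, where, and when. These three numbers have to be inferred from downstream readings while the readings are still arriving. Averaging over many recent readings stabilizes the estimate, but it makes each update more expensive. This paper asks how much of that expense is unavoidable.

### 1.1 Pollution Source Identification

Huang, Jiang and Liu (2020) model the task as online non-convex learning. Each reading defines a loss, the squared discrepancy between the reading and the prediction of the advection-dispersion equation (ADE). The feasible set is a box in $\mathbb R^3$. The losses are bounded and $\kappa$-Lipschitz, with Lipschitz gradient and Hessian.

Their main result (Theorem 3.2) concerns adaptive time-smoothed online gradient descent (ATGD) with tolerance $\delta$. It bounds the $w$-local regret by $(\delta+2\kappa/w)^2N$ and the number of gradient steps by $O(N/(w\delta^2))$. Each step differentiates $w$ losses, so these steps cost $O(N/\delta^2)$ loss evaluations. Regret $O(N/w^2)$ is therefore guaranteed at $O(w^2)$ evaluations per period.

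### 1.2 Online Learning

The related work falls into three streams.

1) *Local regret.* Hazan, Singh and Zhang (2017) introduce this measure and prove the lower bound $\Omega(N/w^2)$. They attain it with $O(w^2)$ evaluations per period, and note that variance reduction gives $O(w^{5/3})$ without constraints. Hallak, Mertikopoulos and Cevher (2021) and Ji, Pang and Xu (2026) treat composite losses. (The horizon-independent step count in the arXiv version of the former is not used as a benchmark. It cannot hold for arbitrary sequences, since alternating runs of $w$ copies of $x$ and of $-x$ on $[0,1]$ force a step in every run.) Guan, Zhou and Liang (2023) limit the number of queries to the window average, and Hallak (2026) studies a regret without a window.

2) *Offline stationarity.* For sums of $n$ functions with initial gap $\Delta$ and accuracy $\varepsilon$, the dimension-free rate is $n+n^{1/2}\Delta\varepsilon^{-2}$ with gradients (Fang et al., 2018; Peng, Tang and Jia, 2026), and $n+n^{3/4}\Delta\varepsilon^{-3/2}$ with Hessians (Zhou and Gu, 2022; Wu et al., 2026). Pasechnyuk-Vilensky, Kamzolov and Takáč (2026) report $n^{1/2}$ in place of $n^{3/4}$, up to logarithms, under both smoothness conditions. Formally substituting $n=w$ and $\varepsilon=\Delta=1/w$ gives $w^{3/2}$, $w^{5/4}$ and $w$. For one function on $[0,1]^3$, Sun and Bao (2027) find the optimal exponent $(12-3\sqrt6)/10\approx0.465$, so solving each window afresh costs about $w^{1.465}$. None of these routes goes below $w$, the cost of reading the window once.

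3) *Multilevel sampling.* Heinrich and Sindambiwe (1999) approximate parameter-dependent integrals by sampling fine interpolation corrections less often than coarse ones. Their rates change regime when the smoothness equals half the parameter dimension. Multilevel interpolants are used in optimization by Ganesh and Nobile (2022). The estimator below adapts this idea to a stream of losses.

### 1.3 Contributions and Organization

Under the hypotheses of Huang, Jiang and Liu, the contributions are the following.

1. An algorithm is developed whose expected local regret on every fixed loss sequence is at most $(\delta+\kappa/w)^2N$, with $O(1+(w\delta^2)^{-3/4})$ evaluations per period (Theorem 3.2). For $\delta=1/w$, this replaces $w^2$ by $w^{3/4}$. With an additional logarithmic factor, the regret bound holds with high probability against adaptive adversaries, and the total arithmetic cost is $\tilde O(Nw^{3/4})$ (Theorem 3.1).

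2. Both the regret and the cost are shown to be optimal (Theorem 4.1), which gives the whole trade-off between them (Corollary 4.2). The guarantees are probabilistic, unlike that of ATGD. This is unavoidable, because deterministic algorithms need $\Omega(w)$ evaluations per period.

Section 2 formulates the problem. Section 3 develops the algorithm, and Section 4 gives the lower bounds. Section 5 returns to the application, and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

The dimension $d\ge1$ and the order of smoothness $r\ge1$ are fixed integers, and $\mathcal F=[0,1]^d$. The Euclidean norm is $\|\cdot\|$, projection onto $\mathcal F$ is $\Pi_{\mathcal F}$, and $\otimes,\oslash$ denote entrywise product and division. For a function $f$ on $\mathcal F$, let $|f|_k$ be the largest essential supremum of $|\partial^\alpha f|$ over $|\alpha|=k$. The letter $C$ denotes constants that depend only on $d,r$ and may change between occurrences. Ties between minimizers are broken lexicographically.

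### 2.2 Problem Formulation

In period $n=1,\dots,N$, the learner chooses $x^n\in\mathcal F$ and then gains access to a loss $\Psi^n$.

**Assumption 2.1.** Each $\Psi^n$ is $C^r$ with Lipschitz derivatives of order $r$. Moreover, $|\Psi^n|_k\le1$ for $0\le k\le r+1$, and $\|\nabla\Psi^n\|\le\kappa$, where $0<\kappa\le1$.

The setting of Huang, Jiang and Liu is $d=3$, $r=2$, after a rescaling of the box and the losses that affects only constants.

**Definition 2.2** (Local regret; Hazan et al., 2017; Huang et al., 2020). Fix $1\le w\le N$ and $\eta\in(0,\infty)^d$, and set $\Psi^n=0$ for $n\le0$. Define
$$\nabla_{\mathcal F,\eta}f(x)=\big(x-\Pi_{\mathcal F}[x-\eta\otimes\nabla f(x)]\big)\oslash\eta,$$
$$F^n_w=\frac1w\sum_{i=0}^{w-1}\Psi^{n-i},\qquad \mathfrak R_w(N)=\sum_{n=1}^N\|\nabla_{\mathcal F,\eta}F^n_w(x^n)\|^2 .$$

An *evaluation* queries one available loss at one point. The algorithms below use only the function value. In the lower bounds, the reply may also contain all derivatives. An algorithm has *budget $q$* if its expected total number of evaluations is at most $qN$ on every sequence. It is *one-pass* if it evaluates $\Psi^n$ only in period $n$.

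An *oblivious* adversary fixes the losses in advance. An *adaptive* adversary chooses $\Psi^n$ knowing $x^n$ and all earlier random draws of the learner.

### 2.3 Properties of Loss Functions

Let $\chi(f,x)$ be the distance from $-\nabla f(x)$ to the normal cone of $\mathcal F$ at $x$. The first proposition allows all step-size vectors to be treated at once.

**Proposition 2.3.** Put $\Delta_i=x_i$ if $\partial_if(x)\ge0$, and $\Delta_i=1-x_i$ otherwise. Then
$$|(\nabla_{\mathcal F,\eta}f(x))_i|=\min\{|\partial_if(x)|,\ \Delta_i/\eta_i\}.\tag{1}$$
Moreover, $\|\nabla_{\mathcal F,\eta}f(x)\|\le\chi(f,x)$ and $\chi(f+g,x)\le\chi(f,x)+\|\nabla g(x)\|$.

The second proposition, a standard interpolation fact, splits a loss into local *pieces*. Let $h_j=2^{-j}$ and $\Gamma_j=h_j\mathbb Z^d\cap\mathcal F$. Pieces of *level* $j$ are indexed by $\lambda=(j,v)$ with $v\in\Gamma_j$.

**Proposition 2.4.** There are a constant $C_1=C_1(d,r)$ and linear maps $f\mapsto g_\lambda f\in C^{r+1}(\mathcal F)$ such that, for $f$ satisfying Assumption 2.1 and $0\le k\le r+1$:

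(i) $g_{j,v}f$ is piecewise polynomial, is determined by the values of $f$ at no more than $C_1$ fixed points, and vanishes with its derivatives outside $v+(-h_j,h_j)^d$;

(ii) $|g_{j,v}f|_k\le C_1h_j^{r+1-k}$;

(iii) $\big|f-\sum_{j\le J}\sum_{v\in\Gamma_j}g_{j,v}f\big|_k\le C_1h_J^{r+1-k}$ for every $J\ge0$.

## 3 The Algorithm

When $x^n$ is chosen, the part of the window that has already arrived is
$$G^n=\frac1w\sum_{i=1}^{w-1}\Psi^{n-i}=F^n_w-\frac{\Psi^n}{w}.$$
Aiming at $G^n$ instead of $F_w^{n-1}$ replaces $2\kappa$ by $\kappa$ in the regret. The saving in evaluations comes from replacing $G^n$ by a random surrogate on the whole box. Each loss contributes all its coarse pieces and a few reweighted fine pieces. The resulting errors largely cancel across the window.

The constants $C_2,C_3,H$ below depend only on $d,r$ and are chosen in Appendix B. Given a tolerance $\delta\in(0,1]$ and a confidence parameter $u\ge1$, set
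$$b=(\delta/C_2)^{1/r},\qquad J=\lfloor\log_2(1/b)\rfloor,\qquad h=\min\{1,\ b(w/u)^{1/(2r)}\}.$$
For $0\le j\le J$, set
$$p_j=\min\Big\{1,\ \frac uw\,\omega_j\Big(\frac{h_j}b\Big)^{2r}\Big\},\qquad
\omega_j=\begin{cases}\max\{1,h/h_j\}^{1/2},&d<2r,\\ (J+1-j)^3,&d\ge2r.\end{cases}$$
Assign to the pieces $\lambda=(j,v)$, $j\le J$, consecutive half-open intervals $I_\lambda\subset\mathbb R$ of length $p_j$. These implement systematic sampling (Madow, 1949), which bounds the cost on every run.

**Algorithm 1** (Time-smoothed multilevel sampling).

Choose any $x^0\in\mathcal F$, and set $\hat\Psi^n=0$ for $n\le0$. For $n=1,\dots,N$:

1. Form $\hat G^n=\frac1w\sum_{i=1}^{w-1}\hat\Psi^{n-i}$.
2. Compute $x^n$ from $\hat G^n$, without evaluating any loss.
3. After $\Psi^n$ arrives, draw $U$ uniformly from $[0,1)$. Set $\zeta^n_\lambda=1$ if $I_\lambda$ meets $U+\mathbb Z$, and $\zeta^n_\lambda=0$ otherwise.
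4. Evaluate the selected pieces and store $\hat\Psi^n=\sum_{\lambda=(j,v)}(\zeta^n_\lambda/p_j)\,g_\lambda\Psi^n$.

In the *basic version*, step 2 returns a minimizer of $\hat G^n$ if $r=1$. If $r\ge2$, it uses the following regularized Newton loop, which is in the spirit of Nesterov and Polyak (2006).

**Algorithm 2** (Descent on the surrogate).

Set $R=\sqrt{\delta/(3H)}$, $\rho=R/\sqrt d$ and $x=x^{n-1}$.

1. Over all $s$ with $x+s\in\mathcal F$ and $\|s\|_\infty\le\rho$, minimize
$$\mu(s)=\langle\nabla\hat G^n(x),s\rangle+\tfrac12s^\top\nabla^2\hat G^n(x)s+\tfrac12HR\|s\|^2 .$$
2. If $\|s\|_\infty<\rho$ or $\hat G^n(x)-\hat G^n(x+s)<HR\rho^2/3$, return $x^n=x+s$. Otherwise replace $x$ by $x+s$ and repeat.

### 3.1 Performance Analysis

Define
$$\bar q=\begin{cases}1+\big(u/(w\delta^2)\big)^{d/(2r)},&d<2r,\\ 1+u\log^4(2/\delta)/(w\delta^2),&d=2r,\\ 1+u/(w\delta^{d/r}),&d>2r.\end{cases}$$

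**Theorem 3.1.** Let Assumption 2.1 hold, let $\epsilon\in(0,1]$, and set $u=\log(2^{d+2}b^{-d}/\epsilon)$. Against any adaptive adversary, the basic version of Algorithm 1 satisfies the following.

(i) With probability at least $1-N\epsilon$, for all $\eta$ simultaneously,
$$\mathfrak R_w(N)\le(\delta+\kappa/w)^2N .$$
The expected regret exceeds this bound by at most $\epsilon N$.

(ii) The algorithm is one-pass and makes at most $C\bar q$ evaluations in every period.

(iii) If $r\ge2$, then with probability at least $1-N\epsilon$ the total number of arithmetic operations is at most
$$CN\big[\bar q+(1+\delta^{-3/2}/w)\log(2/\delta)\big].$$

### 3.2 Removing the Logarithmic Factor

The logarithm in $u$ arises because $x^n$ depends on the sampling error and might land where that error is unusually large. For $d<2r$ and an oblivious adversary, this can be prevented by choosing the starting region at random.

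Algorithm 3 combines the exponential mechanism (McSherry and Talwar, 2007) with the penalty of Ekeland (1974). The use of the former to limit selection bias is studied by Russo and Zou (2015).

**Algorithm 3** (Randomized selection).

1. Let $\ell$ be the largest power of two not exceeding $h$, and set $\sigma=C_3b^r$. Divide $\mathcal F$ into closed cubes $Q$ of side $\ell$.
2. Draw $Q$ with probability $\hat\pi(Q)\propto\exp\big(-\min_Q\hat G^n/(\sigma\ell)\big)$. Let $z_Q$ minimize $\hat G^n$ on $Q$.
3. Return $x^n=x_Q$, a minimizer of $\hat G^n(x)+\sigma\|x-z_Q\|$ on $\mathcal F$.

**Theorem 3.2.** Let Assumption 2.1 hold with $d<2r$. Run Algorithm 1 with $u=1$, using Algorithm 3 in step 2. For every oblivious adversary and every $\eta$,
$$\mathbb E\,\mathfrak R_w(N)\le(\delta+\kappa/w)^2N .$$
The algorithm is one-pass and makes at most $C\big(1+(w\delta^2)^{-d/(2r)}\big)$ evaluations in every period.

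Theorem 3.2 concerns evaluations only. The arithmetic bound of Theorem 3.1(iii) is not claimed for Algorithm 3.

## 4 Lower Bounds

The main construction hides a separate random sum in each cell of a grid. Learning one sum accurately takes $\Omega(w)$ evaluations. A weak quadratic term confines the nearly stationary points to one cell, and later linear losses move that cell through the whole grid within a single window. The learner must therefore learn most of the sums.

**Theorem 4.1.** There is $c>0$, depending only on $d,r,\kappa$ and $\|\eta\|_\infty$, with the following property. For $N\ge w\ge1$, $q\ge1$ and any algorithm with budget $q$, each bound below holds for some fixed sequence satisfying Assumption 2.1.

(i) Whatever the budget, $\mathbb E\,\mathfrak R_w(N)\ge cN/w^2$. As $w\to\infty$ and $N/w\to\infty$, the bound improves to $(1-o(1))\kappa^2N/w^2$.

(ii) If $d\le2r$, then $\mathbb E\,\mathfrak R_w(N)\ge cN/(wq^{2r/d})$.

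(iii) If the algorithm is deterministic and $d\ge r$, then $\mathfrak R_w(N)\ge cN/q^2$.

(iv) If the algorithm is one-pass, then $\mathbb E\,\mathfrak R_w(N)\ge cN/(wq)^{2r/d}$.

The first bound in (i) is due to Hazan, Singh and Zhang (2017). The second shows that the coefficient of $\kappa/w$ in Theorems 3.1 and 3.2 cannot be lowered.

**Corollary 4.2.** Let $q\ge q_0(d,r)$, a sufficiently large constant. If $d<2r$, the minimax expected local regret with budget $q$ against oblivious adversaries is
$$\Theta\Big(\frac N{w^2}+\frac N{w\,q^{2r/d}}\Big).$$
If $d=2r$, it is $N/w^2+N/(wq)^{2r/d}$ up to factors polylogarithmic in $w$. If $d>2r$, the latter statement holds among one-pass algorithms.

## 5 Application

For $d=3$ and $r=2$, the table lists the evaluations per period associated with local regret $O(N/w^2)$.

| Method or bound | Evaluations per period |
|---|---|
| ATGD (Huang et al., 2020) | $O(w^2)$ |
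| Variance reduction, unconstrained (Hazan et al., 2017) | $O(w^{5/3})$ |
| Every deterministic algorithm (Theorem 4.1(iii)) | $\Omega(w)$ |
| Algorithm 1 (Theorem 3.2) | $O(w^{3/4})$ |
| Every randomized algorithm (Theorem 4.1(ii)) | $\Omega(w^{3/4})$ |

A decision maker with budget $q$ thus keeps regret of order $N/w^2$ for windows up to order $q^{4/3}$, and no further. The ATGD guarantee covers windows up to order $q^{1/2}$. The ability to re-evaluate old losses does not improve the minimax order.

The ADE loss itself has more smoothness than the hypotheses require. Suppose the readings are bounded and the sampling times lie in a compact interval strictly after all feasible release times. Then the derivatives of every order are bounded uniformly in $n$. Theorem 3.2 therefore applies with any fixed $r\ge2$ and gives $O(w^{3/(2r)})$ evaluations per period, with a constant depending on $r$. The lower bounds concern the class in Assumption 2.1, not this parametric family. No numerical experiments are reported.

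## 6 Conclusion

The trade-off between local regret and loss evaluations was determined up to constants whenever $d<2r$, which includes the setting of river pollution source identification. There, the optimal regret costs $\Theta(w^{3/4})$ evaluations per period, less than one pass over the window. Two questions remain open: the optimal cost for $d>2r$ when past losses may be revisited, and the exact deterministic cost.

## Appendix A: Supplements for Section 2

**Proof of Proposition 2.3.** Projection onto a box acts coordinatewise, which gives (1). The normal cone is a product of half-lines and copies of $\{0\}$, so $\chi(f,x)^2=\sum_{i:\Delta_i>0}|\partial_if(x)|^2$. This gives the first inequality. The second holds because distance to a set is 1-Lipschitz. ∎

**Proof of Proposition 2.4.** Let $\theta(t)$ be the multiple of $\int_0^t(s(1-s))^{r+1}ds$ with $\theta(1)=1$. Set $\varphi(t)=\theta(1-|t|)$ for $|t|\le1$, and $\varphi(t)=0$ otherwise. Since $\theta(t)+\theta(1-t)=1$, the functions
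$$\varphi_{j,v}(x)=\prod_i\varphi\big((x_i-v_i)/h_j\big),\qquad v\in\Gamma_j,$$
form a $C^{r+1}$ partition of unity on $\mathcal F$, with $|\varphi_{j,v}|_k\le Ch_j^{-k}$.

The box $\mathcal F\cap(v+[-h_j,h_j]^d)$ has sides $h_j$ or $2h_j$. Let $P_{j,v}f$ be the tensor Lagrange interpolant on this box, with $r+1$ equally spaced nodes per coordinate. Let $f_v$ be the Taylor polynomial of degree $r$ at $v$.

On the box, the order-$k$ derivatives of $f-f_v$ are at most $Ch_j^{r+1-k}$ in modulus, and those of the Lagrange basis are at most $Ch_j^{-k}$. Since
$$f-P_{j,v}f=(f-f_v)-P_{j,v}(f-f_v),$$
its order-$k$ derivatives are also at most $Ch_j^{r+1-k}$ there.

Put $A_jf=\sum_v\varphi_{j,v}P_{j,v}f$ and $A_{-1}f=0$. At most $2^d$ terms contribute at any point, so the Leibniz rule gives $|f-A_jf|_k\le Ch_j^{r+1-k}$. Define
$$g_{j,v}f=\varphi_{j,v}\,(A_jf-A_{j-1}f).$$
Only a bounded number of interpolants enter this expression, which proves (i). The Leibniz rule proves (ii), using $|f|_k\le1$ when $j=0$. The pieces of levels up to $J$ sum to $A_Jf$, which proves (iii). ∎

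## Appendix B: Supplements for Section 3

The constant $C_2\ge1$ is chosen last. Constants in error bounds expressed through $b$ do not depend on it.

Call level $j$ *sampled* if $p_j<1$. The definitions give $b\le h_J<2b$ and, for sampled levels,
$$h_j\le h,\qquad wp_j=u\omega_j(h_j/b)^{2r}\ge u,\qquad\sum_{j\text{ sampled}}\omega_j^{-1/2}\le7.\tag{2}$$

Fix $n$ and put $\mathcal E=\hat G^n-G^n$. Then
$$\mathcal E=\mathcal E_0+\sum_\lambda\xi_\lambda,\qquad \xi_\lambda=\frac1{wp_j}\sum_{i=\max(1,n-w+1)}^{n-1}(\zeta^i_\lambda-p_j)\,g_\lambda\Psi^i.\tag{3}$$
Here $|\mathcal E_0|_k\le C_1(2b)^{r+1-k}$ by Proposition 2.4(iii), and $\xi_\lambda=0$ at levels that are not sampled.

**Lemma B.1.** Against any adaptive adversary, for each piece $\lambda$ of a sampled level $j$ there is a random variable $Z_\lambda\ge0$ such that
$$\mathbb E\,e^{\sqrt uZ_\lambda}\le2e^u,\qquad |\xi_\lambda|_k\le C_1^2\,b^rh_j^{1-k}(u\omega_j)^{-1/2}Z_\lambda\quad(0\le k\le r+1).$$

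*Proof.* The range of $g_\lambda$ has dimension $D\le C_1$, and we may assume $D\ge1$. Give it the norm $\|g\|_*=\max_{k\le r+1}h_j^k|g|_k$. Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Call these functionals $L_1,\dots,L_D$, so that $\|g\|_*\le\sum_a|L_ag|$.

The number $c_{ia}=L_a(g_\lambda\Psi^i)/(C_1h_j^{r+1})$ lies in $[-1,1]$ and is determined before $\zeta^i_\lambda$ is drawn. With the same range of $i$ as in (3), put
$$X_a=(wp_j)^{-1/2}\sum_i(\zeta_\lambda^i-p_j)c_{ia},\qquad Z_\lambda=\frac1D\sum_a|X_a| .$$
For $t=\pm\sqrt{u/(wp_j)}$, (2) gives $|t|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E\big[e^{t(\zeta^i_\lambda-p_j)c_{ia}}\mid\text{past}\big]\le1+t^2p_j\le e^{u/w}.$$
Iterating gives $\mathbb Ee^{\pm\sqrt uX_a}\le e^u$, and convexity gives the first claim. Finally, $\|\xi_\lambda\|_*\le C_1^2h_j^{r+1}(wp_j)^{-1/2}Z_\lambda$, which by (2) is the second claim. ∎

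**Lemma B.2.** For every $u\ge1$, Algorithm 1 selects at most $C\bar q$ pieces, and so makes at most $C\bar q$ evaluations, in every period.

*Proof.* The number of selected pieces is at most $1+\sum_j|\Gamma_j|p_j$, and $|\Gamma_j|\le2^dh_j^{-d}$.

If $d<2r$, then $p_j\le(h_j/h)^{2r-1/2}$ whenever $h_j<h$. As $2r-\frac12-d\ge\frac12$,
$$\sum_jh_j^{-d}p_j\le\sum_{h_j\ge h}h_j^{-d}+h^{-d}\sum_{h_j<h}(h_j/h)^{1/2}\le Ch^{-d}\le C\bar q.$$

If $d\ge2r$, then
$$\sum_jh_j^{-d}p_j\le\frac u{wb^d}\sum_{i=0}^J(i+1)^32^{-i(d-2r)}.$$
The last sum is bounded by a constant if $d>2r$, and by $(J+1)^4$ if $d=2r$. ∎

**Proof of Theorem 3.1.** Part (ii) is Lemma B.2.

*Accuracy of the surrogate.* There are at most $2^{d+1}b^{-d}$ pieces, and Lemma B.1 gives $\mathbb P(Z_\lambda>2\sqrt u)\le2e^{-u}$. Hence, with probability at least $1-\epsilon$, every $Z_\lambda$ is at most $2\sqrt u$. Call period $n$ *good* in that case.

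At most $2^d$ pieces per level contribute at any point, and $h_j\ge b$. In a good period, (2) and (3) therefore give
$$|\mathcal E|_k\le Cb^{r+1-k}\qquad(1\le k\le r+1).$$
For $r\ge2$ it follows that $|\hat G^n|_3\le1+C$. Choose $H$ so that this bound makes $\nabla^2\hat G^n$ an $H$-Lipschitz map in operator norm. Choose $C_2$ large enough that, in a good period,
$$\sup_{\mathcal F}\|\nabla\mathcal E\|\le\delta/(18\sqrt d).\tag{4}$$

*Part (i).* In a good period, $\chi(\hat G^n,x^n)\le\delta/2$. For $r=1$ this is immediate. For $r\ge2$, every step has $\mu(s)\le0$ and $\|s\|\le R$, so
$$\hat G^n(x+s)-\hat G^n(x)\le-\tfrac12HR\|s\|^2+\tfrac16H\|s\|^3\le-\tfrac13HR\|s\|^2.\tag{5}$$
The loop always terminates because $\hat G^n$ is bounded. By (5), in a good period it terminates with $\|s\|_\infty<\rho$. Then $-\nabla\mu(s)$ lies in the normal cone at $x+s$, and
$$\chi(\hat G^n,x+s)\le\|\nabla\hat G^n(x+s)-\nabla\mu(s)\|\le\tfrac32HR^2=\delta/2 .$$

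By Proposition 2.3,
$$\|\nabla_{\mathcal F,\eta}F^n_w(x^n)\|\le\chi(\hat G^n,x^n)+\|\nabla\mathcal E(x^n)\|+\kappa/w.\tag{6}$$
This is at most $\delta+\kappa/w$ in a good period. A union bound gives the first claim. The claim in expectation follows because each period contributes at most $\kappa^2\le1$ to the regret.

*Part (iii).* Suppose all periods are good. A non-final step has $\|s\|\ge\rho$, so by (5) it lowers $\hat G^n$ by at least $\delta\|s\|/(9\sqrt d)$. By (4), it lowers $G^n$ by at least $\delta\rho/(18\sqrt d)$. The final step of a period raises $G^n$ by at most $\delta\rho/18$.

Since $G^1=0$, $|G^n-G^{n-1}|_0\le2/w$ and $|G^N|_0\le1$,
$$\sum_{n=1}^N\big[G^n(x^{n-1})-G^n(x^n)\big]\le1+2N/w\le3N/w .$$
The total number of steps is therefore at most $CN(1+\delta^{-3/2}/w)$.

Store, for each piece, the weighted sum of its sampled value vectors over the window. Updating this table costs $C\bar q$ operations per period, plus $C(J+1)$ for locating the sampled intervals. Initializing it costs $Cb^{-d}\le Cw\bar q$, because $p_J\ge1/w$. The value, gradient and Hessian of $\hat G^n$ at a point then cost $C(J+1)$ operations.

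Each subproblem takes $C$ operations. Indeed, take a minimizer in the relative interior of a face of least dimension of the feasible box. The restriction of $\mu$ to that face has a positive definite Hessian, since a null direction would lead to a minimizer on a smaller face. It thus suffices to solve at most one linear system on each of the $3^d$ faces. ∎

**Proof of Theorem 3.2.** The cost is given by Lemma B.2. Fix $n$.

*Step 1: the error on one cube.* Since $u=1$, we have $b\le h<2\ell$. Every sampled level has $h_j\le\ell$ and $\omega_j^{-1/2}\le(h_j/\ell)^{1/4}$. Put
$$Y_Q=\max_{x\in Q}\big(|\mathcal E(x)|/\ell+\|\nabla\mathcal E(x)\|\big).$$
At most $(2\ell/h_j)^d$ pieces of a sampled level $j$ contribute on $Q$. Let $V_j$ be the largest of their variables $Z_\lambda$, so that $\mathbb Ee^{V_j}\le2e(2\ell/h_j)^d$.

With $a_j=\frac17(h_j/\ell)^{1/4}$, Lemma B.1 and (3) give
$$Y_Q\le Cb^r\Big(1+\sum_{j\text{ sampled}}a_jV_j\Big),\qquad\sum_{j\text{ sampled}}a_j\le1 .$$
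By Hölder's inequality,
$$\mathbb E\exp\Big(\sum_ja_jV_j\Big)\le\prod_j\big(2e(2\ell/h_j)^d\big)^{a_j}\le C,$$
because $\sum_{i\ge0}(i+1)2^{-i/4}$ converges. Hence $C_3$ can be chosen so that $y_Q=Y_Q/\sigma$ satisfies
$$\mathbb E\,e^{4y_Q}\le C\quad\text{for every }Q.\tag{7}$$

*Step 2: where the output lands.* Condition on $\hat G^n$. Write $\hat m_Q=\min_Q\hat G^n$, and let $\tau(Q)$ be a cube containing $x_Q$. Comparing $x_Q$ with $z_Q$ in the penalized problem gives
$$\hat m_Q\ge\hat G^n(x_Q)+\sigma\|x_Q-z_Q\|\ge\hat m_{\tau(Q)}+\sigma\operatorname{dist}(Q,\tau(Q)).$$
Consequently, for each cube $Q'$,
$$\sum_{Q:\tau(Q)=Q'}\hat\pi(Q)\le\hat\pi(Q')\sum_Qe^{-\operatorname{dist}(Q,Q')/\ell}\le C\hat\pi(Q').$$
It follows that
$$\mathbb E\|\nabla\mathcal E(x^n)\|^2\le C\sigma^2\,\mathbb E\sum_Q\hat\pi(Q)y_Q^2.\tag{8}$$

*Step 3: change of measure.* Let $\pi(Q)\propto\exp(-\min_QG^n/(\sigma\ell))$. This distribution is deterministic, since the adversary is oblivious. Using $|\hat m_Q-\min_QG^n|\le\sigma\ell y_Q$ and then Jensen's inequality,
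$$\hat\pi(Q)\le\frac{\pi(Q)e^{y_Q}}{\sum_{Q'}\pi(Q')e^{-y_{Q'}}}\le\sum_{Q'}\pi(Q)\pi(Q')e^{y_Q+y_{Q'}} .$$
For $y,y'\ge0$ we have $y^2e^{y+y'}\le e^{2y+y'}\le\frac12(e^{4y}+e^{4y'})$. Thus (7) and (8) give $\mathbb E\|\nabla\mathcal E(x^n)\|^2\le C\sigma^2$.

The penalty is convex and $\sigma$-Lipschitz, so first-order optimality gives $\chi(\hat G^n,x^n)\le\sigma$. By (6) and Minkowski's inequality,
$$\big(\mathbb E\|\nabla_{\mathcal F,\eta}F^n_w(x^n)\|^2\big)^{1/2}\le C\sigma+\kappa/w .$$
As $\sigma=C_3\delta/C_2$, a sufficiently large $C_2$ makes $C\sigma\le\delta$. Squaring and summing over $n$ completes the proof. ∎

## Appendix C: Supplements for Section 4

The constructions use disjoint bumps with random signs, a device going back to Bakhvalov (1959). When a sequence is drawn at random in advance, a lower bound on the average regret also holds for some fixed realization.

Divide time into blocks of $2w$ periods. Use the first $B=\lfloor(N+w)/(2w)\rfloor\ge N/(3w)$ blocks, whose first halves lie within the horizon. Unless stated otherwise, losses outside these first halves are zero. At any period in a first half, $wF^n_w$ is then the sum of the losses so far in the current block.

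**Proof of Theorem 4.1(i).** Following Hazan et al., use $\pm\kappa(x_1-\frac12)$ with a fresh random sign at each odd position of a first half, and its negative at the next position of that half. At odd positions, $F^n_w=\pm\kappa(x_1-\frac12)/w$. By (1), at least one of the two signs gives a projected gradient of norm at least $\min\{\kappa/w,1/(2\eta_1)\}$. There are at least $N/6$ such positions, which proves the first bound.

The second bound uses no blocks. Let $\Psi^n=\frac\kappa2(x_1-\frac12)^2$ when $\lceil w^{1/4}\rceil$ divides $n$. Otherwise let $\Psi^n=s_n\kappa(x_1-\frac12)$ with independent uniform signs. In a period $n\ge w$ of the second kind,
$$\partial_1F_w^n(x)=\frac\kappa w\big[a(x_1-\tfrac12)+S+s_n\big].$$
Here $a\sim w^{3/4}$ counts the quadratic losses in the window, and $S$ is a sum of fewer than $w$ earlier signs. By Chebyshev's inequality, $|S|\le a/4-2$ with probability $1-o(1)$. Condition on such a past, and let $w\ge8\kappa\eta_1$.

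If $|x^n_1-\frac12|>\frac14$, the derivative has the sign of $x_1^n-\frac12$ and modulus at least $\kappa/w$. By (1), the period contributes at least $\kappa^2/w^2$. Otherwise $\Delta_1\ge\frac14$. With $t=a(x_1^n-\frac12)+S$, the expected contribution is then at least
$$\frac{\kappa^2}{2w^2}\big[\min\{|t+1|,2\}^2+\min\{|t-1|,2\}^2\big]\ge\frac{\kappa^2}{w^2}.$$
There are $(1-o(1))N$ periods of this kind. ∎

For $w=1$, the remaining parts follow from (i). So let $w\ge2$ and $W=\lfloor w/2\rfloor\ge w/3$.

Given an integer $m$, divide $[\frac14,\frac34]^d$ into $K=m^d$ cubes of side $\ell=1/(2m)$. Order their centers $z_1,\dots,z_K$ along a snake path, so that consecutive centers are at distance $\ell$.

Fix a smooth $\psi$ with compact support in the open ball of radius $\frac12$ and with $\psi(y)=y_1$ for $\|y\|\le\frac14$. Put
$$\psi_\nu(x)=\ell^{r+1}\psi\big((x-z_\nu)/\ell\big),\qquad D_\psi=\sup\|\nabla\psi\|\ge1,\qquad C_4=14\sqrt d\,D_\psi .$$
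The supports of the $\psi_\nu$ are disjoint, and $|\psi_\nu|_k\le C$ for $k\le r+1$. In particular, one evaluation depends on the coefficient of at most one bump. That coefficient is said to be *revealed*, and may be given to the learner outright.

**Lemma C.1.** Let $\gamma,M>0$. Suppose that, up to an additive constant,
$$F=\frac\gamma w\Big[\frac\Lambda2\|x-z_\nu\|^2+\sum_{\nu'}S_{\nu'}\psi_{\nu'}\Big],\tag{9}$$
where $\Lambda\ge C_4M\ell^{r-1}$ and $|S_{\nu'}|\le M(1+\|z_{\nu'}-z_\nu\|/\ell)$ for all $\nu'$. Put $t(x)=\Lambda\ell^{-r}(x-z_\nu)_1$. Then every $x\in\mathcal F$ satisfies
$$\|\nabla_{\mathcal F,\eta}F(x)\|\ge\min\Big\{\frac{\gamma\ell^r}wM,\ \frac{\gamma\ell^r}w|S_\nu+t(x)|,\ \frac1{4\|\eta\|_\infty}\Big\}.$$

*Proof.* Let $\varrho=\|x-z_\nu\|$. If $\varrho\le\ell/4$, then $\partial_1F(x)=\gamma\ell^r(S_\nu+t(x))/w$ and $\Delta_1\ge\frac14$, so (1) applies.

Now let $\varrho>\ell/4$. If $x$ lies in the support of $\psi_{\nu'}$, then
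$$1+\|z_{\nu'}-z_\nu\|/\ell\le\tfrac32+\varrho/\ell\le7\varrho/\ell .$$
So the gradient of the bump sum has norm at most $7D_\psi M\ell^{r-1}\varrho$.

Choose $i$ with $|(x-z_\nu)_i|\ge\varrho/\sqrt d$. The $i$th derivative of the quadratic term has modulus at least $14D_\psi M\ell^{r-1}\varrho$. Hence $\partial_iF(x)$ has the sign of $(x-z_\nu)_i$ and modulus at least $\gamma M\ell^r/w$. Since $z_\nu\in[\frac14,\frac34]^d$, this sign gives $\Delta_i\ge\frac14$, and (1) applies again. ∎

**The moving construction.** For parts (ii) and (iii), take $m=\lceil(36q)^{1/d}\rceil$. Suppose $W\ge2K$, and put $T=\lfloor W/(2K)\rfloor\ge W/(4K)$ and $z_0=z_1$. Each block is built as follows.

- Positions $i=1,\dots,W$ carry the losses $\gamma\big[\frac\Lambda{2W}\|x-z_1\|^2+\sum_\nu s_{i\nu}\psi_\nu\big]$.
- Stages $\nu=1,\dots,K$ follow. Stage $\nu$ has $T$ periods with loss $-\frac{\gamma\Lambda}T\langle z_\nu-z_{\nu-1},x\rangle$, and then $T$ *test periods* with zero loss.

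This uses at most $2W\le w$ periods, and the remaining losses are zero. In a test period of stage $\nu$, $F_w^n$ has the form (9) with $S_{\nu'}=\sum_is_{i\nu'}$. The total number of test periods is $BKT\ge N/36$.

Assumption 2.1 holds with $\gamma$ a small constant multiple of $\kappa$, provided that
$$|s_{i\nu}|\le C,\qquad\Lambda/W\le C,\qquad\Lambda\ell/T\le C.\tag{10}$$

Call stage $\nu$ of a block *light* if at most $W/2$ of its coefficients $s_{1\nu},\dots,s_{W\nu}$ are ever revealed. Among all $BK$ stages, the expected fraction that are not light is at most
$$\frac{2qN}{W\,BK}\le\frac{18q}K\le\frac12.\tag{11}$$

**Proof of Theorem 4.1(ii).** If $W<2m^{2r}$, then $w\le Cq^{2r/d}$ and the claim follows from (i). Otherwise $W\ge2m^{2r}\ge2K$, and the moving construction applies.

Let all $s_{i\nu}$, in all blocks, be independent uniform signs. Set $M=A\sqrt W$ and $\Lambda=C_4M\ell^{r-1}$, where $A=A(d)\ge1$ is chosen so that
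$$2\sum_{v\in\mathbb Z^d}\exp\big(-A^2(1+\|v\|)^2/2\big)\le\tfrac18 .$$
Condition (10) holds, because $\Lambda/W\le C_4A$ and, using $d\le2r$,
$$\Lambda\ell/T\le Cm^{d-r}/\sqrt W\le Cm^r/\sqrt W\le C .$$
By Hoeffding's inequality and the choice of $A$, the hypothesis of Lemma C.1 fails in a given test period with probability at most $\frac18$.

Fix a test period $n$ of stage $\nu$. Condition on the learner's random seed and on everything revealed before $x^n$ is chosen. The unrevealed signs remain independent and uniform.

Suppose at least $W/2$ of the signs in $S_\nu$ are unrevealed. Then $S_\nu$ is supported on a lattice of spacing 2, and each atom has mass at most $\min\{\frac12,\sqrt{2/W}\}$. An open interval of length $\sqrt W/4$ contains at most one lattice point if $W\le64$, and at most $\sqrt W/4$ points otherwise. In both cases,
$$|S_\nu+t(x^n)|\ge\sqrt W/8$$
with conditional probability at least $\frac12$.

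By Lemma C.1, with probability at least $\frac12\mathbb P(\text{the stage is light})-\frac18$,
$$\|\nabla_{\mathcal F,\eta}F_w^n(x^n)\|\ge\min\Big\{\frac{\gamma\ell^r\sqrt W}{8w},\frac1{4\|\eta\|_\infty}\Big\}\ge\frac c{\sqrt w\,q^{r/d}} .$$
By (11), these probabilities average at least $\frac18$ over the test periods. Squaring and summing proves the claim. ∎

**Proof of Theorem 4.1(iii).** If $W<2K$, then $w\le Cq$ and (i) suffices. Otherwise use the moving construction with $\Lambda=T/\ell$ and $M=T\ell^{-r}/C_4$. Then $\Lambda/W\le m/K\le1$, and $d\ge r$ gives $M\le2^{r-1}W$.

Run the algorithm with all $s_{i\nu}=0$. By (11), at least half the stages are light. In each light stage, choose $\lceil W/2\rceil$ coefficients that were never revealed. Form two sequences by setting all chosen coefficients to $M/\lceil W/2\rceil$, or all to its negative. Both satisfy (10), and both produce exactly the original replies and estimates.

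In a light stage, $S_\nu=M$ in one sequence and $S_\nu=-M$ in the other. So in each of its test periods, one sequence has $|S_\nu+t(x^n)|\ge M$. Since $M\ell^r/w=T/(C_4w)\ge c/q$, Lemma C.1 shows that the two regrets sum to at least $cN/q^2$. ∎

**Proof of Theorem 4.1(iv).** Take $m=\lceil(6wq)^{1/d}\rceil$. In each block, independently draw uniform signs $s_1,\dots,s_K$ and a uniform index $\nu$. Let the first $W$ losses all equal $\gamma\sum_{\nu'}s_{\nu'}\psi_{\nu'}$, let the next $W$ equal $\gamma C_4\|x-z_\nu\|^2$, and let the rest be zero. Assumption 2.1 holds with $\gamma$ a small constant multiple of $\kappa$.

At position $W+i$ with $W/2\le i\le W$, Lemma C.1 applies with $M=W$, $S_{\nu'}=Ws_{\nu'}$ and $\Lambda=2C_4i$. There are at least $BW/2\ge N/18$ such periods.

A one-pass algorithm can reveal signs only in the first $W$ periods of the block, where its choices are independent of $\nu$. Averaged over blocks, the probability that $s_\nu$ is revealed is therefore at most $qN/(BK)\le\frac12$.

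When $s_\nu$ is not revealed, $|Ws_\nu+t(x^n)|\ge W$ with conditional probability at least $\frac12$. Lemma C.1 then gives expected regret at least $cN\ell^{2r}$, which is of order $N/(wq)^{2r/d}$. ∎

**Proof of Corollary 4.2.** The lower bounds follow from Theorem 4.1(i), (ii) and (iv).

For $d<2r$, apply Theorem 3.2 with $\delta=Cw^{-1/2}q^{-r/d}$. For suitable $C$ and $q\ge q_0$, this tolerance is at most 1 and the cost per period is at most $q$.

For $d\ge2r$, apply Theorem 3.1 with $\epsilon=w^{-2}$ and
$$\delta=\max\Big\{\frac1w,\ \Big(\frac{C\log^5(2w)}{wq}\Big)^{r/d}\Big\}.$$
Then $u\le C\log(2w)$, so the cost per period is again at most $q$. If this $\delta$ exceeds 1, the trivial bound $\mathfrak R_w(N)\le N$ suffices. ∎
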